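# The Exact Performance-Robustness Frontier of Causal Control and Estimation in Linear Gaussian Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a linear plant driven by noise and by a causal adversary with an average power budget, Lee, Zhang, Hassani and Matni bound the nominal performance lost by robust linear designs. We ask how much of this tradeoff survives when the controller may be nonlinear, time varying and randomized. For long-run average costs and nondegenerate Gaussian noise, we determine the Pareto frontier exactly, in both output feedback control and state prediction. The lower bound comes from an adversary that first keeps the Kalman innovations white and then attacks openly. A controller that switches between two linear laws approaches it, and a one-parameter family of semidefinite programs computes it. Insisting on exact LQG optimality raises the optimal adversarial cost by a factor of at most 4, and this constant is sharp. It causes no increase when the attack channel is strongly observable. Under a mild nondegeneracy condition, it also causes none when the attack enters with the noise and the budget is small. In contrast, for their stable scalar predictor at a fixed budget, nonlinearity removes only a vanishing fraction of the tradeoff as the sensor gain tends to zero.

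## 1 Introduction

A controller tuned to stochastic noise can be fragile, while one tuned to the worst case pays for protection it may never need. Lee et al. (2023) quantify this tension for plants whose disturbance has a stochastic part and a power-bounded adversarial part. They synthesize a linear controller that is optimal under attack. For state feedback and for special cases of state prediction, they bound its excess nominal cost in terms of controllability and observability.

Those bounds compare two linear designs. A general controller can test its measurements and become robust only when they look wrong. Under partial observation, however, an adversary can alter the state while leaving the law of the measurements unchanged. We compute exactly how much testing can gain.

### 1.1 Contributions

Let $\Phi(\alpha,\varepsilon)$ be the infimal cost under attack budget $\varepsilon$, among all causal controllers whose nominal cost is within $\alpha$ of the LQG optimum. Our results concern long-run averages and hold under Assumption 1 below, which requires nondegenerate Gaussian process and measurement noise.

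- **The frontier.** Theorem 1 gives $\Phi$ exactly, with a lower bound for every controller and a matching construction. Theorem 2 reduces the formula to semidefinite programs whose matrix size is linear in the plant dimensions.
- **Its largest extent.** Theorem 3 gives a plant-independent upper bound on the whole curve, which implies $\Phi(0,\varepsilon)\le4\Phi(\infty,\varepsilon)$. Theorem 4 gives scalar plants that meet this bound with equality at every $\alpha$, with ratios tending to 4.
- **When it is flat.** Theorem 5 gives two conditions under which the tradeoff vanishes identically. Theorem 6 shows that the stable scalar predictor of Lee et al. has no tradeoff at small budgets, but has an irreducible one at any fixed budget once the sensor is weak enough.

### 1.2 Related Work

The closest work is Lee et al. (2023), whose model we use. Al Makdah et al. (2020) trace a tradeoff curve for constant-gain filters. Martin and Belgioioso (2026) bound the price of distributional robustness for linear policies. Mixed $\mathcal H_2/\mathcal H_\infty$ design (Doyle et al., 1989; Malik et al., 2024) optimizes over linear time-invariant (LTI) controllers. Taşkesen et al. (2023) prove that linear policies are optimal in a distributionally robust LQG problem without a nominal constraint, which parallels our endpoint $\alpha=\infty$.

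Our notion of stealth is the stationary form of the strict stealthiness of Bai et al. (2017). They show that, without invariant zeros, such actuator attacks cannot degrade output prediction; this is a precursor of Theorem 5(1). Guo et al. (2017) introduced the innovation sign flip that our example in Theorem 4 modifies. These papers, like Zhou and Hu (2026), optimize the attack. We optimize both players under a nominal performance constraint. Ren et al. (2018) study an analogous tradeoff in hypothesis testing. To our knowledge, the frontier over all causal controllers has not been determined before.

We borrow several ideas. Innovation whiteness tests go back to Mehra and Peschon (1971). Playing against all opponents consistent with the observed signals is standard under partial monitoring (Rustichini, 1999). Limiting the deviation from a robust rule follows Efron and Morris (1971). Our semidefinite program is in the spirit of the covariance formulations of Sayin and Başar (2022).

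**Notation:** For a sequence, $\|x\|$ is the $\ell^2$ norm and $\|x\|_T^2=\sum_{0\le t<T}\|x_t\|^2$. For a stationary process, $|X|^2=\mathbb E\|X_0\|^2$. A filter $H$ is an LTI map with coefficients $H_k$, adjoint $H^*$, and norm $\|H\|_2^2=\sum_k\|H_k\|_F^2$. It is FIR if it is causal with finitely many nonzero coefficients. We write $a_+=\max\{a,0\}$.

## 2 Adversarially Robust Control over All Causal Controllers

Consider the plant
$$
\begin{aligned}
x_{t+1}&=Ax_t+B_0w_t+B_1\delta_t+B_2u_t,\\
z_t&=C_1x_t+D_{12}u_t,\\
y_t&=C_2x_t+D_{20}w_t+D_{21}\delta_t .
\end{aligned}\tag{1}
$$

**Assumption 1.** The pair $(A,C_2)$ is detectable, $B_0B_0^\top\succ0$, $D_{20}D_{20}^\top\succ0$ and $B_0D_{20}^\top=0$. The $w_t$ are i.i.d. $\mathcal N(0,I)$ and independent of $x_0\sim\mathcal N(0,\Sigma_\star)$, where $\Sigma_\star$ is the steady-state Kalman prediction error covariance. One of the following holds.

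- *Control:* $C_1=\begin{bmatrix}Q^{1/2}\\0\end{bmatrix}$ and $D_{12}=\begin{bmatrix}0\\R^{1/2}\end{bmatrix}$, with $R\succ0$, $(A,B_2)$ stabilizable and $(A,Q^{1/2})$ detectable.
- *Prediction:* $B_2=C_1=I$ and $D_{12}=0$.

The second case is the encoding of one-step prediction used by Lee et al., in which $z_t$ is the prediction error.

A controller $K$ chooses $u_t$ as a measurable function of $y_{0:t}$ and an independent random seed. At horizon $T$, an adversarial policy chooses $\delta_t$ from $(x_0,w_{0:t},u_{0:t-1})$, subject to $\|\delta\|_T^2\le T\varepsilon$ on every realization. It may randomize, which does not change the supremum below. Define
$$
\mathrm{NC}(K)=\limsup_T\tfrac1T\mathbb E\|z\|_T^2\quad(\delta=0),\qquad
\mathrm{AC}_\varepsilon(K)=\limsup_T\tfrac1T\sup_{\text{policies}}\mathbb E\|z\|_T^2 .
$$
Let $K_\star$ be the LQG controller and $\mathrm{NC}_\star$ its nominal cost. The frontier is
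$$
\Phi(\alpha,\varepsilon)=\inf\{\mathrm{AC}_\varepsilon(K):\mathrm{NC}(K)\le\mathrm{NC}_\star+\alpha\},\qquad \mathrm{AC}_\star(\varepsilon)=\Phi(\infty,\varepsilon).
$$

### 2.1 Innovations Form

We use standard LQG facts (Zhou et al., 1996). Put $V=C_2\Sigma_\star C_2^\top+D_{20}D_{20}^\top$ and $L=A\Sigma_\star C_2^\top V^{-1/2}$. Any controller can run the Kalman filter
$$
e_t=V^{-1/2}(y_t-C_2\hat x_t),\qquad \hat x_{t+1}=A\hat x_t+B_2u_t+Le_t,\qquad\hat x_0=0 .
$$
The error $s=x-\hat x$ obeys the stable system
$$
s_{t+1}=As_t+B_0w_t+B_1\delta_t-Le_t,\qquad e_t=V^{-1/2}(C_2s_t+D_{20}w_t+D_{21}\delta_t),\tag{2}
$$
which does not involve $u$. When $\delta=0$, the $e_t$ are i.i.d. $\mathcal N(0,I)$.

Let $P$ be the stabilizing solution of the control Riccati equation, $\Omega=D_{12}^\top D_{12}+B_2^\top PB_2$, and $F=-\Omega^{-1}B_2^\top PA$. In prediction, $P=\Omega=I$. Every controller can be written as
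$$
u_t=F(\hat x_t+\Sigma_\star C_2^\top V^{-1/2}e_t)+\Omega^{-1/2}q_t,
$$
where $q_t$ is a function of $e_{0:t}$ and the seed. The choice $q=0$ gives $K_\star$. By linearity,
$$
z=z^\circ+Uq .\tag{3}
$$
Here $z^\circ$ is the output of the LQG loop under the same disturbances. With $A_F=A+B_2F$ and $C_F=C_1+D_{12}F$, the stable filter $U$ has coefficients $U_0=D_{12}\Omega^{-1/2}$ and $U_k=C_FA_F^{k-1}B_2\Omega^{-1/2}$ for $k\ge1$.

**Lemma 1.** We have $U^*U=I$, $\|Uq\|_T\le\|q\|_T$, and $\|q\|_{T-1}=O(\|Uq\|_T)$. For every controller,
$$\mathrm{NC}(K)=\mathrm{NC}_\star+\limsup_T\tfrac1T\mathbb E\|q\|_T^2\qquad(\delta=0).$$

### 2.2 The Frontier

**Definition 1.** An *attack* is a centered stationary Gaussian process $v=(w_t,\delta_t)_{t\in\mathbb Z}$ in which $w_t\sim\mathcal N(0,I)$ is independent of $(v_\tau)_{\tau<t}$. Its *power* is $\rho(v)=|\delta|^2$. It is *stealthy* if the resulting stationary process $e$ is i.i.d. $\mathcal N(0,I)$. The *null attack* has $\delta=0$.

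For an attack, put $h=U^*z^\circ$ and $g_t=\mathbb E[h_t\mid e_{\le t}]$. For a stable causal filter $\Theta$, the law $q=\Theta e$ has stationary cost
$$
\mathcal C(v,\Theta)=|z^\circ+U\Theta e|^2=|z^\circ|^2-|g|^2+|g+\Theta e|^2 .\tag{4}
$$
Thus $-g$ is the best response to a known attack. Define
$$
J_\alpha(v)=|z^\circ|^2-|g|^2+\big(|g|-\sqrt\alpha\big)_+^2 .
$$
The process $g$ is a mean-square limit of FIR filters of $e$. Hence $J_\infty(v)$ is the infimum of (4) over FIR filters. If $v$ is stealthy, then $|\Theta e|=\|\Theta\|_2$, and $J_\alpha(v)$ is the infimum over FIR filters with $\|\Theta\|_2^2\le\alpha$. Optimality of $K_\star$ means that $g=0$ for the null attack.

**Theorem 1.** Under Assumption 1, for $\varepsilon>0$ and $\alpha\in[0,\infty]$,
$$
\Phi(\alpha,\varepsilon)=\sup\big\{\,pJ_\alpha(v_1)+(1-p)J_\infty(v_2)\,\big\}.\tag{5}
$$
The supremum is over $p\in(0,1)$, stealthy attacks $v_1$ and attacks $v_2$ with $p\rho(v_1)+(1-p)\rho(v_2)\le\varepsilon$. Controllers of the form in Algorithm 1 approach this value while meeting the nominal constraint.

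Moreover, $\mathrm{AC}_\star(\varepsilon)=\sup\{J_\infty(v):\rho(v)\le\varepsilon\}$. This is concave in $\varepsilon$ and is approached by stabilizing LTI controllers.

The adversary in (5) stays hidden for a fraction $p$ of the horizon. During that time the controller cannot deviate from LQG by more than its nominal allowance. The adversary then spends its remaining budget openly.

**Algorithm 1** (inputs: FIR filters $\Theta_1,\Theta_2$ with memory at most $m\ge1$).

1. Divide time into epochs $[2^k,2^{k+1})$, $k\ge0$.
2. In epoch $k$, raise an alarm at the first $t$ such that, for some $0\le j\le k$,
$$\Big\|\sum_{\tau=2^k}^{t}\big(e_\tau e_{\tau-j}^\top-\mathbf 1_{j=0}I\big)\Big\|_F>2^{3k/4}.$$
3. Call a time $t$ in epoch $k$ *quiet* if $t\ge2^k+m$ and the epoch has had no alarm up to and including $t$.
4. Use $q_t=(\Theta_1e)_t$ at quiet times and $q_t=(\Theta_2e)_t$ at all other times.

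### 2.3 Computing the Frontier

Stealth constrains an entire spectrum, but (5) still has a finite-dimensional form. Let $\chi_t=(\hat x_t,s_t)$ be the state of the LQG loop, and set
$$
\lambda_t=\sum_{k\ge0}(A_F^\top)^kC_F^\top z^\circ_{t+k},\qquad \eta_t=(\chi_t,w_t,\delta_t,\lambda_{t+1}).
$$
The loop equations define matrices $\mathbf A,\mathbf E,\mathbf C$, which ignore the last block of $\eta_t$, such that $\chi_{t+1}=\mathbf A\eta_t$, $e_t=\mathbf E\eta_t$ and $z^\circ_t=\mathbf C\eta_t$. The identities
$$\lambda_t=C_F^\top z^\circ_t+A_F^\top\lambda_{t+1},\qquad h_t=\Omega^{-1/2}(D_{12}^\top z^\circ_t+B_2^\top\lambda_{t+1})$$
similarly define $\mathbf M_0,\mathbf M_1,\mathbf H$ with $\mathbf M_0\eta_t=(\chi_t,\lambda_t)$, $\mathbf M_1\eta_t=(\chi_{t+1},\lambda_{t+1})$ and $\mathbf H\eta_t=h_t$.

Let $\mathcal X(p)$ be the set of triples $X_1,X_2,X_3\succeq0$, with sum $X$ and blocks indexed like $\eta$, that satisfy
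$$
\begin{gathered}
(X_1)_{ww}=0,\qquad X_{ww}=pI,\qquad X_{w\chi}=0,\qquad \mathbf EX_3\mathbf E^\top=0,\\
\mathbf M_0X_1\mathbf M_0^\top=\mathbf M_1(X_1+X_2)\mathbf M_1^\top,\qquad (X_2+X_3)_{\chi\chi}=\mathbf AX_3\mathbf A^\top .
\end{gathered}\tag{6}
$$
Let $\mathcal X_s(p)$ be the subset on which also $\mathbf EX_1\mathbf E^\top=0$ and $\mathbf EX_2\mathbf E^\top=pI$. Write
$$f_\beta(X)=\operatorname{tr}\mathbf CX\mathbf C^\top-\beta\operatorname{tr}\mathbf H(X_1+X_2)\mathbf H^\top.$$

**Theorem 2.** Under Assumption 1, for $\varepsilon>0$ and $0\le\alpha<\infty$,
$$
\Phi(\alpha,\varepsilon)=\sup_{0<\beta\le1}\ \sup\big\{f_\beta(X)+f_1(X')-p\alpha(\beta^{-1}-1)\big\}.
$$
The inner supremum is over $p\in[0,1]$, $X\in\mathcal X_s(p)$ and $X'\in\mathcal X(1-p)$ with $\operatorname{tr}(X+X')_{\delta\delta}\le\varepsilon$.

For each $\beta$, this is a semidefinite program in six matrices of order $3n_x+n_w+n_\delta$. At $\alpha=0$, a single program with objective $f_0(X)+f_1(X')$ suffices. Appendix A contains the proofs for this section.

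## 3 Performance-Robustness Tradeoff Bounds: General Plants

### 3.1 Upper Bound

The excess nominal cost of a robust linear design, which is the quantity studied by Lee et al., controls the whole frontier.

**Theorem 3.** Under Assumption 1, let $K$ be an internally stabilizing finite-dimensional LTI controller, and let $\Delta=\mathrm{NC}(K)-\mathrm{NC}_\star$. Then
$$\sqrt{\Phi(\alpha,\varepsilon)}\le\sqrt{\mathrm{AC}_\varepsilon(K)}+(\sqrt\Delta-\sqrt\alpha)_+ .$$
Consequently,
$$
\sqrt{\Phi(\alpha,\varepsilon)}\le\sqrt{\mathrm{AC}_\star(\varepsilon)}+\Big(\sqrt{\mathrm{AC}_\star(\varepsilon)-\mathrm{NC}_\star}-\sqrt\alpha\Big)_+ ,\tag{7}
$$
and $\Phi(0,\varepsilon)\le4\,\mathrm{AC}_\star(\varepsilon)$.

*Proof:* We may assume $\alpha<\Delta$. The controller $K$ corresponds to $q^K=\Theta e$ for a stable $\Theta$ with $\|\Theta\|_2^2=\Delta$. Use $q_t=\sqrt{\alpha/\Delta}\,q^K_t$ when $\|q^K\|_{t+1}^2\le\Delta(t+1)+(t+1)^{3/4}$, and $q_t=q^K_t$ otherwise.

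With no adversary, $\|q^K\|_t^2$ has mean at most $\Delta t$ and variance $O(t)$. The condition therefore fails with probability tending to zero. Bounded fourth moments give $\mathbb E\|q_t\|^2\to\alpha$, and Lemma 1 gives the nominal constraint.

On every realization, $\|q-q^K\|_T\le(1-\sqrt{\alpha/\Delta})\sqrt{\Delta T+T^{3/4}}$. Both controllers are deterministic, so they face the same policies, viewed as functions of $(x_0,w)$. The first claim follows from (3) and the triangle inequality. For (7), use $\Delta\le\mathrm{AC}_\varepsilon(K)-\mathrm{NC}_\star$ and let $K$ approach the optimum, as Theorem 1 permits. ∎

### 3.2 Lower Bound

Consider predicting the scalar system
$$
x_{t+1}=ax_t+w^x_t,\qquad y_t=cx_t+w^y_t+\delta_t,\qquad 0<|a|<1,\quad c\ne0 .
$$
Put $\sigma^2=1/(1-a^2)$ and $\Delta=\sigma^2-\Sigma_\star$.

**Theorem 4.** If $\varepsilon\ge V+1+c^2(\sigma+\sqrt\Delta)^2$, then $\mathrm{AC}_\star(\varepsilon)=\sigma^2$, and (7) is an equality for every $\alpha$:
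$$\Phi(\alpha,\varepsilon)=\big(\sigma+(\sqrt\Delta-\sqrt\alpha)_+\big)^2 .$$
The ratio $\Phi(0,\varepsilon)/\mathrm{AC}_\star(\varepsilon)$ tends to $(1+|a|)^2$ as $|c|\to\infty$. Hence the constant 4 is optimal.

*Proof:* The zero predictor has cost $\sigma^2$ under every policy. The attack $\delta=-cs-w^y$ has power $c^2\sigma^2+1\le\varepsilon$ and makes $e=0$, so $J_\infty=\sigma^2$. Thus $\mathrm{AC}_\star=\sigma^2$.

The Riccati equation $\Sigma_\star=a^2\Sigma_\star+1-L^2$ gives $\Delta=\sigma^2L^2$. Now take
$$\delta_t=-\operatorname{sign}(L)\sqrt V\,w^x_t-cs_t-w^y_t .$$
Then $e_t=-\operatorname{sign}(L)w^x_t$, so the attack is stealthy. Also $s_{t+1}=as_t+(1+|L|)w^x_t$, so $|s|=\sigma+\sqrt\Delta$ and the power is at most $\varepsilon$.

Here $h_t=s_{t+1}$ is a function of $e_{\le t}$. Therefore $J_\alpha=(\sigma+\sqrt\Delta-\sqrt\alpha)_+^2$. Letting $p\to1$ in (5) matches (7) for $\alpha\le\Delta$. For larger $\alpha$, use $\Phi\ge\mathrm{AC}_\star$. Finally, the ratio equals $(1+|L|)^2$, and $L^2\to a^2$ as $|c|\to\infty$. ∎

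In this example the Kalman predictor's adversarial cost grows without bound in $\varepsilon$. A nonlinear predictor with the same nominal cost stays below $4\sigma^2$.

## 4 Performance-Robustness Tradeoff Bounds: The Role of Observability

### 4.1 When the Tradeoff Vanishes

The attack channel is *strongly observable* if every solution of
$$m_{k+1}=Am_k+B_1d_k,\qquad C_2m_k+D_{21}d_k=0\qquad(k\ge0)$$
has $m_0=0$. This holds, for example, if $D_{21}=0$ and $C_2$ has full column rank.

**Theorem 5.** Under Assumption 1, $\Phi(0,\varepsilon)=\mathrm{AC}_\star(\varepsilon)$ in each of the following cases.

1. The attack channel is strongly observable, and $\varepsilon>0$ is arbitrary.
2. We have $B_1=B_0$, $D_{21}=D_{20}$ and $C_1\Sigma_\star C_2^\top\ne0$, and $0<\varepsilon\le\varepsilon_0$ for a plant-dependent threshold $\varepsilon_0>0$.

In these cases, exactly LQG-optimal controllers come arbitrarily close to the optimal adversarial cost. Case 2 covers the double integrator prediction and output feedback examples of Lee et al. at small budgets.

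### 4.2 Scalar State and Measurement

Lee et al. analyze prediction for
$$
x_{t+1}=ax_t+w^x_t+\delta^x_t,\qquad y_t=cx_t+w^y_t+\delta^y_t .\tag{8}
$$
This system exhibits both extremes.

**Theorem 6.** Let $0<|a|<1$ in (8).

1. For all $c\ne0$ and $\varepsilon>0$, we have $\mathrm{AC}_\varepsilon(K_\star)>\mathrm{AC}_\star(\varepsilon)$. Nevertheless, $\Phi(0,\varepsilon)=\mathrm{AC}_\star(\varepsilon)$ for $\varepsilon\le\varepsilon_0(a,c)$.
2. Fix $a$ and $\varepsilon>0$. There is $b_0>0$ such that, for all sufficiently small $|c|>0$,
$$\Phi(0,\varepsilon)-\mathrm{AC}_\star(\varepsilon)\ge b_0c^2,\qquad 0\le\mathrm{AC}_\varepsilon(K_\star)-\Phi(0,\varepsilon)=O(c^4).$$

With a weak sensor, the adversary can hide its attack using only $O(c^4)$ extra power. Nonlinear predictors then remove only an $O(c^2)$ fraction of the Kalman predictor's excess adversarial cost. Appendix B contains the proofs for this section.

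## 5 Conclusion

We determined the performance-robustness frontier over all causal controllers for partially observed linear Gaussian systems. The irreducible part of the tradeoff comes from attacks that preserve the law of the innovations. It is at most a factor of 4, and it can vanish where linear designs face a strict tradeoff. We have not treated finite-horizon rates, non-Gaussian noise or noiseless measurements, and we do not claim that the infimum defining $\Phi$ is always attained.

## Appendix A: Proofs from Section 2

Write $\mathcal Z$ and $\mathcal E$ for the stable filters from $v$ to $z^\circ$ and to $e$.

### A.1 Proof of Lemma 1

Let $\xi$ be the state of $U$. The Riccati equation gives
$$\|Uq\|_T^2+\xi_T^\top P\xi_T=\|q\|_T^2 .\tag{9}$$
This proves $\|Uq\|_T\le\|q\|_T$ and, by stability, $U^*U=I$.

In prediction, $(Uq)_{t+1}=\xi_{t+1}=q_t$. In control, $\xi_{t+1}=A\xi_t+B_2u'_t$ with $u'=F\xi+\Omega^{-1/2}q$, and $Uq=(Q^{1/2}\xi,R^{1/2}u')$. Detectability bounds the energy of $\xi$ by that of $Uq$. So in both cases $\|\xi\|_T+\|q\|_{T-1}=O(\|Uq\|_T)$.

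Now let $\delta=0$. If either side of the claimed identity is finite, these bounds give $\mathbb E\|q\|_T^2=O(T)$. The cross term between $z^\circ$ and $Uq$ on $[0,T)$ equals $\sum_{t<T}\mathbb E\langle q_t,h_t\rangle+O(\sqrt T)$, where the error comes from exponentially decaying transients at the two ends. The sum vanishes because $g=0$. Hence
$$\mathrm{NC}(K)=\mathrm{NC}_\star+\limsup_T\tfrac1T\mathbb E\|Uq\|_T^2.$$
For each $T$, some $T'\in[T,T+\sqrt T]$ has $\mathbb E\|\xi_{T'}\|^2=O(\sqrt T)$. Applying (9) at $T'$ shows that $\|Uq\|_T^2$ may be replaced by $\|q\|_T^2$. ∎

### A.2 Proof of Theorem 1: Preliminaries

**Lemma 2.** Let $H$ be a filter with exponentially decaying coefficients, possibly noncausal, and let $\varphi$ be a bounded scalar sequence.

1. For $v\in\ell^2$, we have $\|H(\varphi v)-\varphi Hv\|=O(\|v\|\sup_t|\varphi_t-\varphi_{t-1}|)$.
2. For stationary $v$, we have $\mathbb E\|H(\varphi v)-\varphi Hv\|^2=O\big(|v|^2\sum_t|\varphi_t-\varphi_{t-1}|^2\big)$.

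*Proof:* The difference at time $t$ is $\sum_kH_k(\varphi_{t-k}-\varphi_t)v_{t-k}$. Apply the triangle inequality in $k$ and use $\sum_k|k|\|H_k\|<\infty$. ∎

The quantities $\rho$ and $\mathcal C(\cdot,\Theta)$ are linear in the autocovariance of $v$. Let $\mathcal K$ be the set of pairs $(R^1,R^2)$ of autocovariance sequences of $(w,\delta)$ such that, for some $p_1=p\in[0,1]$ and $p_2=1-p$:

- under $R^i$, the vector $w_t$ has covariance $p_iI$ and is uncorrelated with $v_{<t}$;
- under $R^1$, the process $\mathcal Ev$ is white with covariance $pI$;
- $\rho(R^1)+\rho(R^2)\le\varepsilon$.

All entries are uniformly bounded, and our filters have summable coefficients. So $\mathcal K$ is convex and compact under entrywise convergence, and $\mathcal C$ is continuous on it.

Fan's (1953) minimax theorem says that $\max\inf=\inf\max$ for a function that is concave and continuous on a compact convex set in its first argument, and convex on a convex set in its second. Hence
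$$
\Psi:=\max_{\mathcal K}\inf_{\Theta_1,\Theta_2}\big[\mathcal C(R^1,\Theta_1)+\mathcal C(R^2,\Theta_2)\big]=\inf_{\Theta_1,\Theta_2}\max_{\mathcal K}\big[\mathcal C(R^1,\Theta_1)+\mathcal C(R^2,\Theta_2)\big],\tag{10}
$$
where the filters are FIR and $\|\Theta_1\|_2^2\le\alpha$.

For $0<p<1$, each $R^i/p_i$ is the autocovariance of an attack, and the inner infimum is the objective in (5). That infimum is concave and nonnegative on $\mathcal K$. Mixing any element with a little of the pair of null attacks with $p=1/2$ therefore loses arbitrarily little. So $\Psi$ equals the supremum in (5), even if the budget inequality there is made strict.

### A.3 Proof of Theorem 1: Upper Bound

Fix $\Theta_1,\Theta_2$ as in (10), and let $\Gamma$ be the corresponding maximum over $\mathcal K$. We show that Algorithm 1 meets the nominal constraint and has $\mathrm{AC}_\varepsilon\le\Gamma$.

*Nominal cost.* When $\delta=0$, each test statistic in epoch $k$ is a martingale with variance $O(2^k)$. By Doob's inequality, an alarm occurs with probability $O((k+1)2^{-k/2})$. Since $\Theta_2e$ has bounded fourth moments, $\limsup_T\frac1T\mathbb E\|q\|_T^2\le\|\Theta_1\|_2^2\le\alpha$. Lemma 1 applies.

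*Typical realizations.* Fix $T$ and a policy. For the analysis, set $v_t=0$ outside $[0,T)$ and $q_t=(\Theta_2e)_t$ for $t\ge T$. Call a realization *typical* if $\|x_0\|^2\le\sqrt T$ and all partial sums over $[0,T)$ of
$$w_tw_t^\top-I\qquad\text{and}\qquad w_tv_{t-j}^\top\quad(1\le j\le\log T)$$
have norm at most $T^{3/4}$.

By causality and the budget, these sums are martingales with variance $O(T)$. So atypical realizations have probability $o(1)$, uniformly over policies. We always have $\|z\|^2=O(\|x_0\|^2+\|w\|^2+T\varepsilon)$, so by Cauchy-Schwarz they contribute $o(T)$ to the expected cost. From now on fix a typical realization; then $\|v\|^2=O(T)$.

*Splitting the cost.* The set $\mathcal Q$ of quiet times in $[0,T)$ is a union of $O(\log T)$ intervals. Put
$$\theta_t=\tfrac\pi2\min\{1,\operatorname{dist}(t,\mathbb Z\setminus\mathcal Q)/\sqrt T\},\qquad\varphi=\sin\theta,\qquad\psi=\cos\theta .$$
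Both weights are $O(T^{-1/2})$-Lipschitz and have total variation $O(\log T)$. By construction, $\varphi\,(q-\Theta_1e)=0$.

The sequence $\psi\,(q-\Theta_2e)$ is supported on $O(\log T)$ quiet intervals of length $O(\sqrt T)$. On each such interval, and on the $m$ steps before it, the lag-zero test bounds the energy of $e$ by $O(T^{3/4})$. Hence $\|\psi\,(q-\Theta_2e)\|^2=o(T)$.

Let $\mathcal T_i=\mathcal Z+U\Theta_i\mathcal E$. Up to a transient of norm $O(\|x_0\|)$, we have $z=\mathcal T_iv+U(q-\Theta_ie)$. Lemma 2(1) gives
$$
\|z\|_T^2\le\|\varphi z\|^2+\|\psi z\|^2\le\|\mathcal T_1(\varphi v)\|^2+\|\mathcal T_2(\psi v)\|^2+o(T).
$$
Define $R^1_j=\frac1T\sum_t(\varphi v)_t(\varphi v)_{t-j}^\top$, and define $R^2$ likewise using $\psi$. These are positive semidefinite sequences, and the last display reads
$$\tfrac1T\|z\|_T^2\le\mathcal C(R^1,\Theta_1)+\mathcal C(R^2,\Theta_2)+o(1).\tag{11}$$

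*Limit points lie in $\mathcal K$.* The budget gives $\rho(R^1)+\rho(R^2)\le\varepsilon$. Put $p=\frac1T\sum_t\varphi_t^2$. For each fixed lag, summation by parts and typicality give the first condition defining $\mathcal K$, with error $O(T^{-1/4}\log T)$.

For a fixed lag $j$, summation by parts on each quiet interval, using the test, gives
$$\tfrac1T\sum_t\varphi_t\varphi_{t-j}e_te_{t-j}^\top=p\mathbf 1_{j=0}I+o(1).$$
The epochs with $k<j$ contribute $O(1/T)$ here, because the lag-zero test bounds $e$ at their quiet times. Since $\|\mathcal E(\varphi v)-\varphi e\|=o(\sqrt T)$, the second condition also holds up to $o(1)$.

So along any sequence of typical realizations with $T\to\infty$, every limit point of $(R^1,R^2)$ lies in $\mathcal K$. By compactness, (11) is at most $\Gamma+o(1)$, uniformly over typical realizations. This proves $\Phi\le\Psi$.

If $\Theta_1=\Theta_2=\Theta$, the controller is LTI, and $R^1+R^2$ is the autocovariance of an attack. We have therefore also shown
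$$\mathrm{AC}_\varepsilon(q=\Theta e)\le\max_{\rho(v)\le\varepsilon}\mathcal C(v,\Theta).\tag{12}$$

### A.4 Proof of Theorem 1: Lower Bound

Let $K$ meet the nominal constraint and have $\mathrm{AC}_\varepsilon(K)<\infty$. Fix $p,v_1,v_2$ as in (5), with strict budget inequality. Abbreviate $G=|g|$ under $v_1$. Set $\beta=\sqrt\alpha/G$ if $G>\sqrt\alpha$, and $\beta=1$ otherwise.

The main difficulty is to start the stealthy attack without giving an arbitrary nonlinear controller any warning.

*Step 1: the policy.* Let $N=\lfloor T^{3/4}\rfloor$, $\kappa=T^{-1/4}$ and $n=\lfloor pT/N\rfloor$. Take independent attacks $v^\bullet,v^0,v^1,\dots$ as follows:

- $v^\bullet$ and $v^0$ are null;
- $v^1,\dots,v^n$ are copies of $v_1$;
- the rest are copies of $v_2$.

Superscripts also label the associated stationary signals. Define
$$\varphi^i_t=\sqrt{1-\kappa}\,\cos\frac{\pi(t-iN)}{2N}\quad\text{for }|t-iN|\le N,$$
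and $\varphi^i_t=0$ otherwise, except that $\varphi^0_t=\sqrt{1-\kappa}$ for $t\le0$. Then $\kappa+\sum_i(\varphi^i_t)^2=1$. Set
$$v_t=\sqrt\kappa\,v^\bullet_t+\sum_i\varphi^i_tv^i_t,\qquad x_0=\sqrt\kappa\,s^\bullet_0+\sqrt{1-\kappa}\,s^0_0 .$$
The pair $(x_0,w)$ has the required law, and $w_t$ is independent of $(x_0,v_{0:t-1})$. So a randomized causal policy can generate $\delta$ by sampling from its conditional laws.

The energies of $\delta$ on the segments $[iN,(i+1)N)$ form a 1-dependent sequence with variances $O(N^2)$. Hence $\|\delta\|_T^2/T\to p\rho(v_1)+(1-p)\rho(v_2)<\varepsilon$ in probability. The actual policy switches to zero if it would exceed the budget, which happens with probability $o(1)$. Below, $e$ and $z^\circ$ refer to the unstopped process.

*Step 2: the transitions are undetectable.* Let $\bar e=\sqrt\kappa\,e^\bullet+\sum_i\varphi^ie^i$. Apply Lemma 2(2) to each of the $O(T/N)$ independent centered blocks. This gives
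$$\mathbb E\|e-\bar e\|_T^2=O(T/N^2)=O(T^{-1/2}),$$
and $e-\bar e$ does not depend on $v^\bullet$.

Conditionally on $(v^i)_{i\ge0}$, the vectors $e_{0:T-1}$ and $\bar e_{0:T-1}$ are Gaussian with covariance $\kappa I$, and their means differ by $e-\bar e$. Their joint laws with $(v^i)_{i\ge0}$ and the seed are therefore within total variation
$$O\big(\mathbb E\|e-\bar e\|_T/\sqrt\kappa\big)=O(T^{-1/8}).\tag{13}$$
On $[0,nN]$, the process $\bar e$ is exactly i.i.d. $\mathcal N(0,I)$.

Similarly, $z^\circ$ differs from $\sqrt\kappa\,z^{\circ,\bullet}+\sum_i\varphi^iz^{\circ,i}$ by a sequence of expected energy $O(1)$ on $[0,T)$.

*Step 3: a linear lower bound on the cost.* Let $\beta_i=\beta$ for $i\le n$ and $\beta_i=1$ for $i>n$. Put
$$\zeta=\sum_{i=1}^{\lfloor T/N\rfloor-2}\varphi^i\,\big(z^{\circ,i}-\beta_iUg^i\big).$$
This sequence is supported in $[0,T-1)$, and $\|z\|_T^2\ge2\langle z,\zeta\rangle-\|\zeta\|^2$.

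For $M\ge1$, truncate the controller causally. Let $q^M_t=q_t$ if $t<T-1$ and $\|q\|_{t+1}^2\le MT$, and let $q^M_t=0$ otherwise. By Lemma 1 and finiteness of $\mathrm{AC}_\varepsilon(K)$, we have $\mathbb E\|q\|_{T-1}^2=O(T)$ under the actual policy. So, outside an event of probability $O(1/M)+o(1)$, the policy does not stop and
$$\|z\|_T^2\ge Y:=2\langle z^\circ,\zeta\rangle-\|\zeta\|^2+2\langle q^M(e),U^*\zeta\rangle .$$
Gaussian moment bounds give $(\mathbb EY^4)^{1/4}=O(\sqrt M\,T)$. By Hölder's inequality,
$$\mathbb E\|z\|_T^2\ge\mathbb EY-\big(O(M^{-1/4})+o(1)\big)T .\tag{14}$$

*Step 4: evaluating the bound.* Each block $i\ge1$ has $\sum_t(\varphi^i_t)^2=(1-\kappa)N$. By independence of the blocks,
$$
\tfrac1T\mathbb E\big[2\langle z^\circ,\zeta\rangle-\|\zeta\|^2\big]=p\big(J_0(v_1)-\beta^2G^2\big)+(1-p)J_\infty(v_2)+o(1).\tag{15}
$$
In the last term of $Y$, we may replace $e$ by $\bar e$ at a cost of $o(T)$, by (13) and Cauchy-Schwarz. By Lemma 2(2) and $U^*U=I$, we may also replace $U^*\zeta$ by $\sum_i\varphi^i(h^i-\beta_ig^i)$.

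The variable $q^M_t(\bar e)$ depends only on the seed and the innovations of all blocks up to time $t$. Conditioning on these replaces $h^i_t$ by $g^i_t$. Thus
$$\mathbb E\langle q^M(e),U^*\zeta\rangle=(1-\beta)\,\mathbb E\Big\langle q^M(\bar e),\sum_{i=1}^n\varphi^ig^i\Big\rangle+o(T).$$
If $\beta=1$, this is $o(T)$. Otherwise, note that $\bar e$ has the nominal law on $[0,nN]$. There Lemma 1 bounds the expected energy of $q^M(\bar e)$ by $(\alpha+o(1))pT$. The remaining $N$ steps of block $n$ contribute $O(\sqrt{MTN})=o(T)$. By Cauchy-Schwarz, the expression is at least $-(1-\beta)\sqrt\alpha\,G\,pT-o(T)$.

For $\beta=\sqrt\alpha/G$, we have
$$J_0(v_1)-\beta^2G^2-2(1-\beta)\sqrt\alpha\,G=J_\alpha(v_1).$$
For $\beta=1$, we have $J_0(v_1)-G^2=J_\alpha(v_1)$. Combine this with (14) and (15), and let $T\to\infty$ and then $M\to\infty$. We obtain
$$\mathrm{AC}_\varepsilon(K)\ge pJ_\alpha(v_1)+(1-p)J_\infty(v_2),$$
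which proves (5).

For the last assertions, take $\alpha=\infty$, $v_1$ null and $p\to0$. This gives $\mathrm{AC}_\star(\varepsilon)\ge\sup_{\rho(v)\le\varepsilon}J_\infty(v)$. By (12) and Fan's theorem on the set of attacks with power at most $\varepsilon$, LTI controllers approach this value. Finally, autocovariances of attacks form a convex set, and $J_\infty$ is an infimum of linear functions on it. So $\mathrm{AC}_\star$ is concave. ∎

### A.5 Proof of Theorem 2

*From attacks to matrices.* Given an attack, let
$$\eta^1_t=\mathbb E[\eta_t\mid e_{<t}],\qquad\eta^2_t=\mathbb E[\eta_t\mid e_{\le t}]-\eta^1_t,\qquad\eta^3_t=\eta_t-\eta^1_t-\eta^2_t,$$
and let $X_i$ be their covariances. The first line of (6), with $p=1$, follows from causality and from $\mathbf E\eta^3_t=0$. The second line follows from stationarity and the identities
$$\mathbf M_0\eta^1_{t+1}=\mathbf M_1(\eta^1_t+\eta^2_t),\qquad(\eta^2_{t+1}+\eta^3_{t+1})_\chi=\mathbf A\eta^3_t .\tag{16}$$
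A stealthy attack gives a point of $\mathcal X_s(1)$. In every case, $\rho=\operatorname{tr}X_{\delta\delta}$ and $f_\beta(X)=|z^\circ|^2-\beta|g|^2$.

*From matrices to attacks.* Given a point of $\mathcal X(1)$, we build a Gaussian Markov chain $(\eta^1_t,\eta^2_t,\eta^3_t)$ with marginal law $\bigotimes_i\mathcal N(0,X_i)$. Each step uses fresh randomness, as follows.

1. Draw $w_{t+1}\sim\mathcal N(0,I)$.
2. Draw $\eta^1_{t+1}$ from $\mathcal N(0,X_1)$, conditioned on the first identity in (16).
3. Draw $(\eta^2_{t+1},\eta^3_{t+1})$ from $\mathcal N(0,X_2)\otimes\mathcal N(0,X_3)$, conditioned on the second identity and on $(\eta^2_{t+1}+\eta^3_{t+1})_w=w_{t+1}$.

By (6), the conditioning values have the correct laws. The values used in steps 2 and 3 are independent, so the marginal law is preserved. Take the stationary version of the chain.

Let $\mathcal G_t$ be generated by $(\eta^1_\tau,\eta^2_\tau)_{\tau\le t}$. By induction from an arbitrarily early time, $\eta^3_t$ is independent of $\mathcal G_t$, and $(\eta^2_{t+1},\eta^3_{t+1})$ is independent of $\mathcal G_t$.

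The sum $\eta_t=\sum_i\eta^i_t$ satisfies $\chi_{t+1}=\mathbf A\eta_t$, and its $w$ block is the fresh noise. So it defines an attack, with $\rho=\operatorname{tr}X_{\delta\delta}$ and $|z^\circ|^2=\operatorname{tr}\mathbf CX\mathbf C^\top$. Moreover, $e_t=\mathbf E(\eta^1_t+\eta^2_t)$ is $\mathcal G_t$-measurable. For a point of $\mathcal X_s(1)$, we have $e_t=\mathbf E\eta^2_t$, so the attack is stealthy.

Let $\mu_t$ be the last block of $\eta^1_t+\eta^2_t$, and let $\lambda$ be defined from $z^\circ$ as in Section 2.3. By (16),
$$\mu_t=\mathbb E[C_F^\top z^\circ_{t+1}+A_F^\top\mu_{t+1}\mid\mathcal G_t].$$
Since $A_F$ is stable, iterating gives $\mu_t=\mathbb E[\lambda_{t+1}\mid\mathcal G_t]$. Hence $\mathbf H(\eta^1_t+\eta^2_t)=\mathbb E[h_t\mid\mathcal G_t]$. By Jensen's inequality, $f_\beta(X)\le|z^\circ|^2-\beta|g|^2$.

*Conclusion.* Elementary optimization gives
$$J_\alpha(v)=\sup_{0<\beta\le1}\big\{|z^\circ|^2-\beta|g|^2-\alpha(\beta^{-1}-1)\big\}.$$
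Substitute this into (5), and scale the two triples by $p$ and $1-p$. The endpoints $p\in\{0,1\}$ do not raise the supremum, since we can mix with a pair of null attacks and the objective is linear. ∎

## Appendix B: Proofs for Section 4

### B.1 Proof of Theorem 5

*Case 1.* Let $v$ be stealthy. Put $m_k=\mathbb E[s_{t+1+k}\mid e_{\le t}]$ and $d_k=\mathbb E[\delta_{t+1+k}\mid e_{\le t}]$. Future values of $w$ and $e$ have zero conditional mean. So (2) gives $m_{k+1}=Am_k+B_1d_k$ and $C_2m_k+D_{21}d_k=0$. Strong observability forces $m_0=0$. Stationarity and the tower property then give $m_k=0$ for all $k$.

Since $U_0^\top C_1=0$, the variable $h_t$ is a fixed filter of $e$ plus $\sum_{k\ge1}U_k^\top C_1s_{t+k}$. Hence $g$ is the same function of $e$ as under the null attack, namely zero. So $J_0(v)=J_\infty(v)$, and (5) takes the same value at $\alpha=0$ and $\alpha=\infty$.

*Case 2.* Here $z^\circ$ and $e$ depend only on $w+\delta$. Regard $\mathcal Z$ and $\mathcal E$ as filters of this sum, so that $\mathcal E\mathcal E^*=I$. Let $H$ and $W$ be the causal parts, including lag zero, of $\mathcal Z^*\mathcal Z$ and $\mathcal E^*\mathcal E$. In the inner product of $\|\cdot\|_2$,
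$$2\langle H,W\rangle=\|\mathcal Z\mathcal E^*\|_2^2+\operatorname{tr}(H_0W_0)>0 .$$
Indeed, $H_0,W_0\succeq0$, and $C_1\Sigma_\star C_2^\top\ne0$ makes $z^\circ_t$ and $e_t$ correlated under the null attack. So there is $\tau>0$ with $\|H-\tau W\|_2=\theta\|H\|_2$ and $\theta<1$.

For an attack, let $Dw$ be the projection of $\delta$ onto the process $w$. Then $D$ is causal, $\|D\|_2^2\le\rho$, and
$$J_0(v)=\mathrm{NC}_\star+2\langle H,D\rangle+|\mathcal Z\delta|^2,\qquad|e|^2=n_y+2\langle W,D\rangle+|\mathcal E\delta|^2 .\tag{17}$$
Stealth forces $\langle W,D\rangle\le0$. So, for a constant $c_1$, every stealthy attack satisfies
$$J_0(v)\le\mathrm{NC}_\star+2\theta\|H\|_2\sqrt\rho+c_1\rho .\tag{18}$$

Now consider the attack $\delta=tHw$ for small $t>0$. The spectral density of $e$ is at least $I/4$, so $|\Theta e|\le1$ implies $\|\Theta\|_2\le2$. The correlation $\mathbb E\langle h_0,(\Theta e)_0\rangle$ vanishes at $t=0$ and changes by $O(t\|\Theta\|_2)$. Hence $|g|=O(t)$. With (17) and Theorem 1, this gives
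$$\mathrm{AC}_\star(\rho)=\mathrm{NC}_\star+2\|H\|_2\sqrt\rho+O(\rho)\qquad(\rho\to0),\tag{19}$$
where $\mathrm{AC}_\star(0)=\mathrm{NC}_\star$. Comparing with (18), there is $\rho_0>0$ such that $J_0(v)\le\mathrm{AC}_\star(\rho(v))$ for all stealthy $v$ with $\rho(v)\le\rho_0$.

Let $\ell$ be a supporting line of the concave function $\mathrm{AC}_\star$ at $\varepsilon$. Then $\ell(0)\ge\mathrm{NC}_\star$, and by (19) its slope tends to infinity as $\varepsilon\to0$. For small $\varepsilon$, it therefore dominates (18) on $[\rho_0,\infty)$. So $J_0(v_1)\le\ell(\rho(v_1))$ for all stealthy $v_1$, and $J_\infty(v_2)\le\ell(\rho(v_2))$ for all $v_2$. Now (5) gives $\Phi(0,\varepsilon)\le\ell(\varepsilon)=\mathrm{AC}_\star(\varepsilon)$. ∎

### B.2 Proof of Theorem 6

*Constant gains.* A predictor with gain $k$ has error $s_{t+1}=rs_t+b^\top(w_t+\delta_t)$, where $r=a-kc$ and $b=(1,-k)$. Suppose $|r|<1$, and put $\nu=1+k^2$. Let $u=u(k)$ be the unique positive solution of
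$$u=\mu+\sqrt{\varepsilon\nu},\qquad\mu=\sqrt{\nu+r^2u^2}.$$
Every attack with power at most $\varepsilon$ satisfies $|s|\le\sqrt{\nu+r^2|s|^2}+\sqrt{\varepsilon\nu}$, so $|s|\le u$. Equality is attained by
$$\delta_t=(u/\mu-1)\,b\,(rs_t+b^\top w_t)/\nu ,\tag{20}$$
which has power $\varepsilon$ and stable pole $ru/\mu$.

Theorem 1 gives $\mathrm{AC}_\star(\varepsilon)\le u(k)^2$. For the Kalman gain $k_\star=ac\Sigma_\star/V$, we have $\mathrm{AC}_\varepsilon(K_\star)=u(k_\star)^2$. The upper bound is (12). For the lower bound, run (20) at a slightly smaller power and use the law of large numbers.

Implicit differentiation yields
$$du=\frac u{2\nu}\big(d\nu+\Lambda\,d(r^2)\big),\qquad\Lambda=\frac{\nu u}{\mu-r^2u}>\frac\nu{1-r^2},\tag{21}$$
where the inequality uses $|r|u<\mu<u$.

*Part 1.* The nominal cost $\nu/(1-r^2)$ is stationary at $k_\star$, so $d\nu+\frac\nu{1-r^2}d(r^2)=0$ there. Also $d(r^2)/dk=-2ca/V\ne0$. By (21), $u'(k_\star)\ne0$, so $\mathrm{AC}_\varepsilon(K_\star)>\mathrm{AC}_\star(\varepsilon)$. The other claim is Theorem 5(2).

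*Part 2.* Let $u_0,\Lambda_0$ be the values at $(\nu,r^2)=(1,a^2)$. For $k=\omega c$ with $\omega$ bounded, (21) gives
$$u=u_0+\tfrac12u_0c^2(\omega^2-2a\Lambda_0\omega)+O(c^4).$$
The Kalman gain has $\omega=a/(1-a^2)+O(c^2)$. Comparing with $\omega=a\Lambda_0$,
$$\mathrm{AC}_\varepsilon(K_\star)-\mathrm{AC}_\star(\varepsilon)\ge u_0^2a^2\Big(\Lambda_0-\frac1{1-a^2}\Big)^2c^2-O(c^4),\tag{22}$$
and the coefficient of $c^2$ is positive by (21).

It remains to hide the attack (20) at $k=k_\star$. Let $d',d''$ be the coordinates of $w+\delta$ in the orthonormal basis $(1,-k)/\sqrt\nu$, $(k,1)/\sqrt\nu$. Let $w',w''$ be the coordinates of $w$. The error $s$ depends only on $d'$, and
$$e=f+d''/\sqrt{\nu V},\qquad f=(cs-kd'/\sqrt\nu)/\sqrt V .$$
Under (20), $f$ is a stable filter of $w'$. Its spectral density $S_f$ is $O(c^2)$ uniformly in frequency, because $k=O(c)$ and the pole stays away from the unit circle. Also $\nu V=1+O(c^2)$.

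Let $M$ be the outer spectral factor of $\nu V(1-S_f)=:1+\varrho$, with $M_0>0$, and set $d''=Mw''$. This modification is causal and leaves $s$ unchanged. It makes $e$ white with unit variance, because $w'$ and $w''$ are independent.

Write $\int$ for the average over frequency. Szegő's formula gives $M_0=\exp(\frac12\int\log(1+\varrho))$. Since $\varrho=O(c^2)$, the extra power is
$$\|M-1\|_2^2=2+\textstyle\int\varrho-2M_0=O(c^4).$$
These estimates are uniform for budgets in $[\varepsilon/2,\varepsilon]$, and $u$ is smooth in the budget. Starting from (20) with budget $\varepsilon-O(c^4)$, we obtain a stealthy attack with power at most $\varepsilon$ and $J_0\ge u(k_\star)^2-O(c^4)$. Letting $p\to1$ in (5) gives
$$\mathrm{AC}_\varepsilon(K_\star)-O(c^4)\le\Phi(0,\varepsilon)\le\mathrm{AC}_\varepsilon(K_\star).$$
Together with (22), this proves Part 2. ∎
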